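# A Short Proof of Feasibility for the Transportation Problem with Random Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study transportation problems with supplies at most $n^\alpha$, demands at most $n^\beta$, and total supply and total demand $n^\gamma$. The capacities are random and proper in the sense of Hassin and Zemel: given the others, each is at most $y$ with probability at most $cy$. Using one counting argument and one union bound, we show that the problem is feasible with probability tending to one if $\gamma>\max\{\alpha,\beta,\alpha+\beta\}$ or $\gamma<0$, and that a solution can then be found in linear time. This contains the 1985 theorem of Hassin and Zemel, except for a range of exponents with $\beta<0$ in which we show that their statement fails.

## 1. Introduction

Networks with random capacities have been studied both exactly and asymptotically. Doulliez and Jamoulle (1972) compute the probability that a feasible flow exists, and Prékopa and Boros (1991) bound it. Grimmett and Welsh (1982) determine the growth of the maximum flow in a large complete network.

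Our subject is the capacitated transportation problem (CTP). Given supplies $a_i$ and demands $b_j$ with the same total, and a capacity matrix $C=(c_{ij})$, it asks for a matrix $x$ with

$$\sum_{j\in J}x_{ij}=a_i,\qquad \sum_{i\in I}x_{ij}=b_j,\qquad 0\le x_{ij}\le c_{ij},\qquad i\in I,\ j\in J.$$

Hassin and Zemel (1985) gave growth conditions on $a$ and $b$ for almost sure feasibility, allowing dependent capacities. Their proof splits the rows in two, reserves part of each demand, and follows the residual supplies and demands through three rounds of scans. The estimates rest on a binomial tail bound, Chebyshev's inequality and a bin packing argument. Karp, Motwani and Nisan (1993) later gave linear time algorithms which succeed with high probability under their own distributional assumptions. They solve the instance with expected capacities, imitate that solution, and then correct it. We know of no later simplification of the proof of Hassin and Zemel.

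The proof given here compares each capacity with the proportional shipment $a_ib_j/M$, where $M$ is the total supply. Call a cell *thin* if its capacity is less than four times this amount. If every row and column has few thin cells, any incomplete shipment can be increased along a path of at most three cells. A union bound shows that few cells are thin. The randomness is used only once, before anything is shipped, so no residual quantity has to be estimated. No result from flow theory is needed.

The tools are classical. Augmenting paths of length three are familiar from matchings in bipartite graphs in which each vertex is joined to at least half of the other side (cf. Broder (1986)), and Lemma 1 is a weighted form of that argument. Our algorithm consists of the first two phases of the method of Dinic (1970). The use of short augmenting paths to bound running times on random inputs appears in Motwani (1994). Another route to feasibility is the cut criterion of Gale (1957). Liebenau and Wormald (2020, Section 2.4) use an integer version of it for the related problem of realizing bipartite degree sequences with forbidden edges. Our contribution is the threshold for thin cells and the short proof that results from it.

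Section 2 states the theorem and compares it with that of Hassin and Zemel. Section 3 proves it and gives the algorithm, leaving the union bound to Section 5. Section 4 shows that the range of exponents cannot be enlarged.

## 2. The Capacitated Transportation Problem

Fix real constants $\alpha,\beta,\gamma$. For each $n$ we are given finite sets $I,J$ and nonrandom supplies and demands such that

(a) $\quad 0\le a_i\le n^\alpha,\quad i\in I$,

(b) $\quad 0\le b_j\le n^\beta,\quad j\in J$,

(c) $\quad \sum_{i\in I}a_i=\sum_{j\in J}b_j=n^\gamma$.

The capacities are nonnegative random variables. Following Hassin and Zemel, we call them *proper* if there is a constant $c>0$, independent of $n$, such that

$$\Pr[c_{ij}\le y\mid S]\le cy$$

for every cell $(i,j)$, every $y\ge0$, and every event $S$ of positive probability determined by the other capacities.

**Theorem 1.** *Assume (a)–(c), and let the capacities be proper with constant $c$.*

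*(i) If $\gamma>\max\{\alpha,\beta,\alpha+\beta\}$, then for all large $n$, CTP is infeasible with probability at most $\exp(-n^\eta)$, where $\eta=\gamma-\max\{\alpha,\beta\}>0$.*

*(ii) If $\gamma<0$, then CTP is infeasible with probability at most $32ec\,n^\gamma$.*

*The same bounds hold for the probability that procedure Solve of Section 3, which uses $O(|I||J|)$ arithmetic operations and comparisons, fails to return a solution.*

In both cases the probability of feasibility tends to one. In case (i) the failure probabilities are summable, so with probability one only finitely many instances are infeasible.

**Remark 1.** Theorem 1 of Hassin and Zemel (1985) asserts almost sure feasibility for proper capacities under (a)–(c), the size bounds

(d) $\quad |I|\le n^\varepsilon$, $\qquad$ (e) $\quad |J|\le n^\delta$,

and the hypothesis

$$\gamma>\max\{\alpha,0\}+\beta+\max\{2\varepsilon/3,\ (\varepsilon+\beta)/2,\ \beta\}.\tag{H}$$

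Since $I$ is nonempty, $\varepsilon\ge0$, so (H) gives $\gamma>\max\{\beta,\alpha+\beta\}$. If $\beta\ge0$, it also gives $\gamma>\alpha$, and part (i) applies. For comparison, when $\alpha=\beta=0$ and $\varepsilon=1$, (H) requires $\gamma>2/3$, whereas part (i) requires only $\gamma>0$.

**Remark 2.** If (H) holds with $\beta<0$, then part (i) applies when $\gamma>\alpha$, and part (ii) applies when $\gamma<0$. This leaves only $0\le\gamma\le\alpha$, where the assertion of Hassin and Zemel is false (Section 4). Thus Theorem 1 proves their theorem for every choice of exponents for which it is true. The restriction $\beta\ge0$ seems to be implicit in their proof, which applies a lemma requiring $Lt\ge5/c$ with $L=1$ and $t=n^\beta$.

These remarks refer to the 1985 text, which we have not compared with the journal version. We do not revisit its application to maximum flows or its remark on networks with missing edges.

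## 3. The Algorithm

Let $M>0$ be the total supply, and let $A$ and $B$ be upper bounds on the individual supplies and demands, respectively. Cell $(i,j)$ is *thin* if

$$c_{ij}<4a_ib_j/M.$$

The matrix $C$ is *good* if every row has fewer than $M/(4B)$ thin cells and every column has fewer than $M/(4A)$.

A *shipment* is a matrix $x$ with $0\le x_{ij}\le c_{ij}$ whose row sums are at most the supplies and whose column sums are at most the demands. Denote the unused supplies, demands and capacities by $a_i'$, $b_j'$ and $c_{ij}'$. Row $i$ is *short* if $a_i'>0$, column $j$ is *short* if $b_j'>0$, and cell $(i,j)$ is *open* if $c_{ij}'>0$. A shipment is *blocked* if no open cell lies in both a short row and a short column.

An *exchange through* $(k,l)$, for a blocked shipment with $x_{kl}>0$, consists of a short row $i$ and a short column $j$ such that $(i,l)$ and $(k,j)$ are open. Because $x$ is blocked, neither row $k$ nor column $l$ is short. In particular, $k\ne i$ and $l\ne j$. To *perform* the exchange, add

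$$\theta=\min\{a_i',\ b_j',\ c_{il}',\ c_{kj}',\ x_{kl}\}>0$$

to $x_{il}$ and $x_{kj}$, and subtract it from $x_{kl}$. The sums of row $i$ and column $j$ rise by $\theta$, and all other row and column sums are unchanged. The result is a shipment with a larger total.

**Lemma 1.** *If $C$ is good, then a blocked shipment with no exchange solves CTP.*

*Proof.* Let $x$ be blocked and not a solution. Its total is less than $M$, so some row $i$ and some column $j$ are short. Put

$$L=\{l:(i,l)\text{ is open}\},\qquad K=\{k:(k,j)\text{ is open}\}.$$

If $l\notin L$, then either $(i,l)$ is thin or $x_{il}=c_{il}\ge4a_ib_l/M$. The columns of the first kind have total demand less than $M/4$, since $C$ is good. So do those of the second kind, since $\sum_l x_{il}<a_i$. The same reasoning applies to column $j$. Hence

$$\sum_{l\in L}b_l>M/2,\qquad \sum_{k\in K}a_k>M/2.$$

As $x$ is blocked, no column of $L$ is short, so these columns receive more than $M/2$. The rows outside $K$ send less than $M/2$. Therefore $x_{kl}>0$ for some $k\in K$ and $l\in L$, and there is an exchange through $(k,l)$. $\square$

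The only probabilistic fact we need is the following, proved in Section 5.

**Lemma 2.** *Let $C$ be proper with constant $c$, and put $\rho=16ecAB/M$. Then*

$$\Pr[C\text{ is not good}]\le\frac MA\,\rho^{\lceil M/(4B)\rceil}+\frac MB\,\rho^{\lceil M/(4A)\rceil}.$$

*Proof of Theorem 1 (feasibility).* By compactness there is a shipment of largest total. It is blocked and has no exchange, so by Lemma 1 it solves CTP whenever $C$ is good.

For (i), apply Lemma 2 with $A=n^\alpha$ and $B=n^\beta$. Then $\rho\to0$, and both powers of $\rho$ have exponent at least $n^\eta/4$. For large $n$ we have $\rho\le e^{-8}$, and the bound is at most

$$(n^{\gamma-\alpha}+n^{\gamma-\beta})\exp(-2n^\eta)\le\exp(-n^\eta).$$

For (ii), take $A=B=M$. The bound is then $2\rho=32ec\,n^\gamma$. $\square$

To find a solution, two passes over the matrix suffice. The first is the northwest corner rule with capacities, which is also the starting point of Hassin and Zemel.

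```
Solve (C, a, b)
    begin Solve
        x = 0
        for (i,j) ∈ I × J
(1)         add min{a'_i, b'_j, c'_ij} to x_ij
        end for
        for (k,l) ∈ I × J
            while there is an exchange through (k,l)
(2)             perform it
            end while
        end for
    end Solve
```

The next lemma, together with Lemma 1, shows that Solve succeeds whenever $C$ is good. This gives the last assertion of Theorem 1.

**Lemma 3.** *On every input, Solve returns a blocked shipment with no exchange. It can be implemented with $O(|I||J|)$ operations.*

*Proof.* Step (1) leaves one of $a_i',b_j',c_{ij}'$ equal to zero, and none of these increases during the first pass. So that pass ends with $x$ blocked.

An exchange creates no short row or column. The entry it lowers lies in no short row or column, and each entry it raises lies in one. Hence $x$ stays blocked, and the sets

$$R_l=\{i:\text{row }i\text{ is short},\ (i,l)\text{ is open}\},\qquad S_k=\{j:\text{column }j\text{ is short},\ (k,j)\text{ is open}\}$$

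never gain elements during the second pass.

An exchange through $(k,l)$ exists exactly when $R_l$ and $S_k$ are nonempty and $x_{kl}>0$. Once this fails, it fails permanently. Indeed, an empty set stays empty. If both sets are nonempty, then neither row $k$ nor column $l$ is short, so $x_{kl}$ is never raised again. Thus no exchange remains at the end.

By the choice of $\theta$, each exchange removes $i$ from $R_l$, removes $j$ from $S_k$, or makes $x_{kl}$ zero and ends the current while loop. So there are at most $3|I||J|$ exchanges. To find them, order $I$ and $J$ and keep a pointer into each $R_l$ and $S_k$, advancing it past nonmembers when the set is consulted. Membership is tested in constant time. Since the sets only shrink, the pointers never move back, and they advance at most $2|I||J|$ times in all. $\square$

## 4. The Range of the Exponents

We now show that the exponents not covered by Theorem 1 give no guarantee of feasibility, even under (d) and (e).

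**Theorem 2.** *Suppose that $0\le\gamma\le\max\{\alpha,\beta,\alpha+\beta\}$ and that (a)–(e) can be satisfied for every $n$. Then there are instances satisfying (a)–(e), with independent proper capacities, each of which is infeasible with probability at least $1-1/e$.*

*Proof.* If $\gamma\le\alpha$, take an instance satisfying (a)–(e) and merge its rows into one row with supply $n^\gamma$. The five conditions still hold. Let the capacities be independent and uniform on $[0,1]$. The only candidate solution is $x_{1j}=b_j$, and it is feasible with probability

$$\prod_{j\in J}\max\{1-b_j,0\}\le\exp(-n^\gamma)\le1/e.$$

The case $\gamma\le\beta$ is symmetric.

Otherwise $\max\{\alpha,\beta\}<\gamma\le\alpha+\beta$. Take $\lceil n^{\gamma-\alpha}\rceil$ rows with equal supplies and $\lceil n^{\gamma-\beta}\rceil$ columns with equal demands. These are the smallest numbers that (a)–(c) allow, so (d) and (e) hold. There are at most $4n^{2\gamma-\alpha-\beta}\le4n^\gamma$ cells. Give each the constant capacity $1/5$, which is proper with $c=5$. The total capacity is then less than the total supply. $\square$

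For example, $\alpha=\gamma=\varepsilon=0$, $\beta=-1$, $\delta=1$ satisfies (H). Yet one unit supply and $n$ demands of $1/n$, with independent capacities uniform on $[0,1]$, give a feasible problem with probability only $(1-1/n)^n\to1/e$.

One may also read "almost surely" in the strong sense, that with probability one only finitely many instances are infeasible. Remark 2 needs part (ii) only when $\gamma\le\alpha$ and $\gamma<0$. If $\gamma<-1$, the bound in (ii) is summable, and the strong statement follows. If $-1\le\gamma<0$, the one-row instances fail with probability at least $1-\exp(-n^\gamma)$, which is not summable. Drawn independently, they fail infinitely often with probability one. So under this reading too, Theorem 1 covers every choice of exponents for which the assertion of Hassin and Zemel is true.

## 5. Proof of Lemma 2

Let $m=\lceil M/(4B)\rceil\ge1$, and fix a row $i$. Conditioning on one cell after another, properness shows that for any set $F$ of $m$ columns,

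$$\Pr[(i,j)\text{ is thin for all }j\in F]\le\prod_{j\in F}\frac{4c\,a_ib_j}{M}.$$

Sum this over $F$. The expansion of $(\sum_j b_j/M)^m=1$ contains each product $\prod_{j\in F}(b_j/M)$ exactly $m!$ times. Using $m!\ge(m/e)^m$, then $m\ge M/(4B)$, and finally $a_i\le A$, we get

$$\Pr[\text{row }i\text{ has at least }m\text{ thin cells}]\le\frac{(4ca_i)^m}{m!}\le\Big(\frac{4eca_i}{m}\Big)^m\le\Big(\frac{\rho a_i}{A}\Big)^m\le\frac{a_i}{A}\,\rho^m.$$

Since $\sum_i a_i=M$, the probability that some row has at least $M/(4B)$ thin cells is at most $(M/A)\rho^m$. Interchanging rows and columns gives the second term. $\square$

## References

Broder, A. Z. (1986), "How Hard Is It to Marry at Random? (On the Approximation of the Permanent)," Proc. 18th Annual ACM Symp. on Theory of Computing, 50-58.

Dinic, E. A. (1970), "Algorithm for Solution of a Problem of Maximum Flow in a Network with Power Estimation," Soviet Math. Doklady 11, 1277-1280.

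Doulliez, P. and E. Jamoulle (1972), "Transportation Networks with Random Arc Capacities," R.A.I.R.O. 6 (V-3), 45-59.

Gale, D. (1957), "A Theorem on Flows in Networks," Pacific J. Math. 7, 1073-1082.

Grimmett, G. R. and D. J. A. Welsh (1982), "Flow in Networks with Random Capacities," Stochastics 7, 205-229.

Hassin, R. and E. Zemel (1985), "Probabilistic Analysis of the Capacitated Transportation Problem," Discussion Paper No. 660, Northwestern University. Journal version: Math. of Operations Research 13 (1988), 80-89.

Karp, R. M., R. Motwani and N. Nisan (1993), "Probabilistic Analysis of Network Flow Algorithms," Math. of Operations Research 18, 71-97.

Liebenau, A. and N. Wormald (2020), "Asymptotic Enumeration of Digraphs and Bipartite Graphs by Degree Sequence," arXiv:2006.15797.

Motwani, R. (1994), "Average-Case Analysis of Algorithms for Matchings and Related Problems," J. ACM 41, 1329-1356.

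Prékopa, A. and E. Boros (1991), "On the Existence of a Feasible Flow in a Stochastic Transportation Network," Operations Research 39, 119-129.
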